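\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{problem}{Problem Statement}
\newcommand{\real}{\mathbb{R}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\parti}{\mathcal{P}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\uns}{\mathrm{x}_{\mathrm{uns}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\km}{k_{\max}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\gap}{Gap}

\begin{document}
\title{The Cost of Fast Checking in Interval Markov Chain Abstractions of
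Stochastic Linear Periodic Event-Triggered Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interval Markov Chains (IMCs) built on convex cells give bounds on the sampling
performance of stochastic linear periodic event-triggered control. We determine
how tight these bounds can be when the triggering condition is checked with a
small period $h$. Consider any $n$-dimensional system with full-rank noise, an
invertible closed-loop matrix, and an initial density with finite moments, under
$\infty$-norm Lebesgue sampling with a fixed threshold and a fixed maximum
interevent time. For the expected discounted sum of interevent times, we prove
that the smallest gap between the IMC bounds attainable with $m$ convex cells is
of order $\min\{1,h^{-1/2}m^{-1/n}\}$. Thus a small gap $\eta$ costs
$\Theta(\eta^{-n}h^{-n/2})$ convex cells, even with exact transition intervals
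and an optimal partition. The growth in $h$ is due to convexity: if cells may be
unions of boxes, any prescribed positive gap is attained with a number of cells
that does not depend on $h$.
\end{abstract}

\section{Introduction}
In event-triggered control (ETC), a sensor transmits only when a triggering
condition holds \cite{astrom}. In periodic ETC (PETC), the condition is checked
once every $h$ time units \cite{heemels}. A check requires no transmission, so it
is natural to take $h$ much smaller than a typical interevent time. The traffic
that results is hard to predict, and finite abstractions have become a tool for
quantifying it \cite{gleizer}.

For stochastic linear PETC, such abstractions were introduced by
Delimpaltadakis, Laurenti and Mazo \cite{source}, and developed further in
\cite{journal}. A bounded set is divided into convex cells. An Interval Markov
Chain (IMC) then records the cell of each transmitted measurement together with
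the interevent time, and yields lower and upper bounds on expected rewards. Both
works normalize $h$ to $1$, and use convex cells so that the transition intervals
can be computed by optimization. They establish that the bounds are valid. Here
we ask how close to each other the bounds can be brought.

Earlier results on the accuracy of abstractions are of two kinds. For Markov
processes with Lipschitz transition densities, gridding gives an error at most
proportional to the cell diameter \cite{abate,soudjani}. These are upper bounds,
and the density of PETC jumps across a surface that moves with the state. In the
negative direction, \cite{gracia} gives a system whose interval abstractions,
computed from reachable sets, do not improve under refinement, and \cite{info}
derives size--accuracy bounds for deterministic systems from rate--distortion
theory. Neither result limits an IMC of a PETC system with exact transition
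intervals, and neither concerns the checking period.

This work makes two contributions. Both concern the discounted sum of interevent
times, with full-rank noise and the other conditions of
Assumption~\ref{assum}. First, for small $h$, the best gap attainable with $m$
convex cells is $\min\{1,h^{-1/2}m^{-1/n}\}$ up to constant factors
(Theorem~\ref{thm:convex}). The lower bound holds for every such system and every
convex partition, so neither adaptive refinement nor better interval computations
can remove it. Second, with suitable non-convex cells, the number of cells needed
for a given gap stays bounded as $h\to0$ (Theorem~\ref{thm:nonconvex}).

The scale $\sqrt h$ is that of the overshoot of a discretely monitored diffusion
\cite{siegmund,gobet}. That this scale must be resolved is not evident. The
noise accumulated between two events is of order one. Moreover, without overshoot,
a grid whose side divides the threshold would predict the triggering coordinate
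of the next cell exactly, once the face of exit is known. One might therefore
hope to keep wide cells and pad their edges with thin ones. We show that this
fails, because most successors of a wide convex cell with accurate bounds must be
\emph{strictly wider}. A symmetry argument, in the spirit of the mass-transport
principle \cite{blps}, then shows that wide cells are rare. The non-convex
construction uses a randomly shifted grid, a device familiar from \cite{hochbaum}.

\section{Preliminaries}
\subsection{Notation}
We write $|\cdot|$ for the $\infty$-norm and $\vol$ for Lebesgue measure. For
$S\subset\real^n$, let $\wid_i S=\sup_{y,z\in S}|y_i-z_i|$ and
$\diam S=\max_i\wid_iS$. The Gaussian density is $\normal(\cdot|\mu,\Sigma)$.
Positive constants $c,C$ may change from line to line. They may depend on the data
$A,B,K,B_w,\epsilon,T,\gamma,p_0$ below and on quantities declared fixed, but
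never on $h$ or on the partition. ``For small $h$'' refers to a threshold with the
same dependence, and $o(1)$ refers to $h\to0$.

\subsection{Interval Markov Chains}
An IMC has finitely many states and bounds $\check P(q,q')\le\hat P(q,q')$. Let
$\Gamma_q$ be the set of probability vectors $p$ with
$\check P(q,\cdot)\le p\le\hat P(q,\cdot)$. At each visit to $q$, an adversary
selects from $\Gamma_q$ the distribution of the next state. Given rewards
$\underline R\le\overline R$ and a discount factor $\gamma\in(0,1)$, the extreme
expected discounted rewards over all adversaries are the unique solutions of
\cite{givan}
\[
\underline V(q)=\underline R(q)+\gamma\min_{p\in\Gamma_q}p\cdot\underline V,\qquad
\overline V(q)=\overline R(q)+\gamma\max_{p\in\Gamma_q}p\cdot\overline V .
\]

\subsection{Stochastic Linear PETC Systems}
After the measurement $x\in\real^n$ is transmitted, the plant evolves by
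$d\zeta=(A\zeta+BKx)dt+B_wdW$ from $\zeta(0)=x$, where $W$ is a Wiener process.
With $A_c=A+BK$, the error $e=\zeta-x$ satisfies
\begin{equation}\label{sde}
de=(Ae+A_cx)dt+B_wdW,\qquad e(0)=0 .
\end{equation}
Fix a threshold $\epsilon>0$ and a maximum interevent time $T>0$. The checking
period is $h=T/\km$, with $\km$ a positive integer. The interevent time and the
next measurement are
\[
\tau=\min\big\{t\in\{h,2h,\dots,T\}:\ |e(t)|>\epsilon\text{ or }t=T\big\},
\qquad Y=x+e(\tau).
\]
We write $\pr_x,\E_x$ for probability and expectation given $x$. Repeating this
step from $x_0\sim p_0$ generates measurements $x_1,x_2,\dots$ and interevent
times $\tau_1,\tau_2,\dots$.

\begin{assumption}\label{assum}
(1) $B_wB_w^\top$ is positive definite. (2) $A_c$ is invertible. (3) $p_0$ is a
probability density with finite moments of all orders.
\end{assumption}
Item 1 is stronger than the controllability of $(A,B_w)$ required in
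\cite{source}. Item 2 holds for every stabilizing gain $K$.

\section{Problem Formulation}
The quantity of interest is $\E\sum_{k\ge1}\gamma^k\tau_k$, the first example of
\cite{source}. A \emph{partition} $\parti$ is a finite family of disjoint,
nonempty, bounded Borel sets, called \emph{cells}. Their union is denoted by $X$.
The partition is \emph{convex} if every cell is convex.

The IMC of \cite{source,journal} has states $(\reg,t)$, with $\reg\in\parti$ and
$t\in\{0,h,\dots,T\}$, and an absorbing state $\uns$. We identify $(\reg,t)$ with
$\reg\times\{t\}$, and $\uns$ with the set of pairs $(y,t)$ with $y\notin X$. The
initial state is the one containing $(x_0,0)$. Put
$P_x(q)=\pr_x((Y,\tau)\in q)$. We use the tightest valid intervals,
\[
\check P((\reg,t),q)=\inf_{x\in\reg}P_x(q),\qquad
\hat P((\reg,t),q)=\sup_{x\in\reg}P_x(q).
\]
Both rewards equal $t$ at $(\reg,t)$, while $\underline R(\uns)=0$ and
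$\overline R(\uns)=T$. All values lie in $[0,T/(1-\gamma)]$. Since the intervals
do not depend on $t$, we have $\overline V(\reg,t)=t+\overline V(\reg,0)$, and
likewise for $\underline V$. Define the \emph{local gap}
\[
g(x)=\overline V(\reg,0)-\underline V(\reg,0)\ \text{ for }x\in\reg,\qquad
g(x)=T/(1-\gamma)\ \text{ for }x\notin X .
\]
The upper and lower IMC bounds on $\E\sum_k\gamma^k\tau_k$ then differ by
\[
\gap_h(\parti)=\int g(x)p_0(x)\,dx .
\]

\begin{problem}
Under Assumption~\ref{assum}, determine the order of
\[
G(m,h)=\inf\{\gap_h(\parti):\ \parti\text{ is convex and has at most $m$ cells}\}
\]
jointly in $m$ and $h$, and decide whether non-convex cells can do better.
\end{problem}

\begin{remark}
Wider intervals can only increase the gap. If the cells are closed polytopes that
overlap on their boundaries, replacing them by their interiors does not increase
it, since $x_0$ and $Y$ have densities. Lower bounds on $G$ therefore apply to
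those abstractions too.
\end{remark}

\section{The Optimal Gap of IMC Abstractions}
\begin{theorem}\label{thm:convex}
Let Assumption~\ref{assum} hold. There are $c,C,h_0>0$ such that, for all
$h=T/\km\le h_0$ and all $m\ge1$,
\[
c\min\{1,h^{-1/2}m^{-1/n}\}\ \le\ G(m,h)\ \le\ C\min\{1,h^{-1/2}m^{-1/n}\}.
\]
\end{theorem}

\begin{theorem}\label{thm:nonconvex}
Let Assumption~\ref{assum} hold. For every $\eta>0$ there is an integer $m(\eta)$
with the following property. For every $h=T/\km\le h_0$, some partition with at
most $m(\eta)$ cells, each a finite union of boxes, has $\gap_h(\parti)\le\eta$.
\end{theorem}

\begin{remark}
For small $\eta$, a gap of $\eta$ thus costs $\Theta(\eta^{-n}h^{-n/2})$ convex
cells, or $\Theta(\eta^{-n}h^{-1-n/2})$ IMC states. Rescaling time gives systems
with unit period, as in \cite{source}, and matrices $hA,hB,K,\sqrt hB_w$. The
factor $h^{-n/2}$ then reads $\km^{n/2}$, with the gap measured relative to
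$\km$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:nonconvex} bounds the number of cells only. The number of boxes
in a cell, and the number of time labels, grow as $h\to0$.
\end{remark}

The theorems are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. The IMC
enters the proofs only through the next proposition. Define the \emph{slack}
$d(x)=\min\{1,\sum_q\hat P((\reg,0),q)-1\}$ for $x\in\reg$, and $d(x)=1$ for
$x\notin X$.

\begin{proposition}\label{prop:gap}
For every partition:
\begin{enumerate}
\item[(a)] $g(x)\ge\gamma\E_xg(Y)$ for all $x\in\real^n$.
\item[(b)] $\gap_h(\parti)\le C\sum_{k\ge0}\gamma^k\E\,d(x_k)$.
\item[(c)] If $x,x'$ lie in the same cell, there is $\lambda\in\real$ such that
\[
g(x)\ge\gamma\sum_q|P_{x'}(q)-P_x(q)|\,|\overline V(q)-\lambda| .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(a) For $x\in X$, use the feasible vector $P_x$ in both Bellman equations. Outside
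$X$, $g$ takes its maximum value.

(b) If $p$ is feasible at the cell of $x$, then
$\sum_q(p(q)-P_x(q))^+\le d(x)$. Replacing the two optimizers by $P_x$ gives
$g(x)\le\gamma\E_xg(Y)+2Td(x)/(1-\gamma)$. This also holds outside $X$. Now
iterate.

(c) Let $\Delta(q)=|P_{x'}(q)-P_x(q)|$, and let $\lambda$ be a median of
$\overline V$ for the weights $\Delta$. There are $\sigma(q)\in[-1,1]$ with
$\sum_q\sigma(q)\Delta(q)=0$, such that $\sigma(q)$ is the sign of
$\overline V(q)-\lambda$ whenever this is nonzero. The vectors
$p^\pm=(P_x+P_{x'}\pm\sigma\Delta)/2$ sum to one and lie entrywise between $P_x$
and $P_{x'}$, so they are feasible. Hence
\[
g(x)\ge\gamma(p^+\cdot\overline V-p^-\cdot\underline V)
\ge\gamma(p^+-p^-)\cdot\overline V
=\gamma\sum_q\Delta(q)|\overline V(q)-\lambda|.\qedhere
\]
\end{proof}

\section{The Distribution of the Next Event}
We use two modifications of the path $e$ on $[0,T]$. The first replaces $x$ by
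$x+w$ in \eqref{sde}. The second replaces $e(t)$ by $e(t)+\min\{1,t/t_0\}w$, for a
fixed $t_0\in(0,T]$. Each adds to \eqref{sde} a deterministic drift that is linear
in $w$. Since $B_w$ has full row rank, the Cameron--Martin formula
\cite{bogachev} shows that the modified path has the law of $e$ weighted by
\begin{equation}\label{cm}
\psi_w=\exp\big(w^\top\Xi-\tfrac12\E(w^\top\Xi)^2\big).
\end{equation}
Here $\Xi$ is a centred Gaussian vector, one for each modification, that does not
depend on $x$, $w$ or $h$. Consequently,
\begin{equation}\label{cmbound}
M_\delta:=\sup_{|w|\le\delta}|\psi_w-1|\quad\text{satisfies}\quad
\E M_\delta\le C\delta\quad\text{for }\delta\le1 .
\end{equation}

Let $J=[T/4,3T/4]$ and $\nu_x(S)=\pr_x(Y\in S,\ \tau\in J)$. This measure is
carried by $\{y:|y-x|>\epsilon\}$. Define slabs next to the faces of the
triggering cube by
\[
Z_i^\pm(a,b;r)=\{v:\ \epsilon+a\sqrt h<\pm v_i\le\epsilon+b\sqrt h,\ \
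|v_j|\le r\text{ for }j\ne i\}.
\]
The following three propositions are proved in the Appendix.

\begin{proposition}\label{prop:exit}
For $x$ in a fixed bounded set, and for small $h$:
\begin{enumerate}
\item[(a)] $\pr_x(|e(\tau)|>\epsilon+a\sqrt h)\le C\exp(-ca^2)$ for all $a\ge0$.
\item[(b)] $\nu_x(S)\le C(\vol S/\sqrt h)^{1/2}$ for all Borel sets $S$.
\item[(c)] For fixed $a>0$, $\nu_x(x+S)\ge c(\vol S/\sqrt h)^2$ for all Borel sets
$S\subset Z_i^\pm(0,a;\epsilon/2)$.
\item[(d)] For fixed $\beta>0$ there is a constant $t_1>0$ such that
$\pr_x(\tau\in J,\ |\tau-F(Y)|\le t_1)\le\beta$ for all Borel functions $F$.
\item[(e)] $Y$ has density at least $c$ on $x+[-\epsilon/2,\epsilon/2]^n$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:shift}
Fix $L>0$ and a bounded set of $x$. Let $\pm w_i=|w|\le L\sqrt h$, and let
$S\subset(x+Z_i^\pm(L+2,\infty;\epsilon/2))\times J$ be Borel. Then, uniformly in
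$x,w,S$,
\[
\pr_{x+w}((Y,\tau)\in S)-\pr_x((Y,\tau)\in S)\ \ge\
\big(c\,\pr_x((Y,\tau)\in S)-o(1)\big)\frac{|w|}{\sqrt h}.
\]
\end{proposition}

\begin{proposition}\label{prop:envelope}
Under $\pr_x$, the pair $(e(\tau),\tau)$ has a density $f_x(v,t)$ such that
$f^*_{x,\delta}(v,t):=\sup_{|w|\le\delta}f_x(v+w,t)-f_x(v,t)$ satisfies
\[
\sum_t\int f^*_{x,\delta}(v,t)\,dv\le C(1+|x|)^2\frac{\delta}{\sqrt h}
\]
for small $h$, all $x\in\real^n$ and all $\delta\le\sqrt h$.
\end{proposition}

\section{The Lower Bound for Convex Cells}\label{sec:lower}
In this section the partition is convex, and $D=[-2\epsilon,2\epsilon]^n$. We
first show that a cell with a small local gap has a small diameter. We then show
that most cells have diameter $O(\sqrt h)$ when the gap is small. At that scale,
Proposition~\ref{prop:shift} gives the sharp estimate.

\subsection{Cells with a Small Local Gap}
\begin{proposition}\label{prop:good}
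Fix a bounded set $H$ and $\beta,\rho\in(0,1]$. There is $g_0>0$ such that, for
small $h$, every $x\in H$ with $g(x)\le g_0$ lies in a cell $\reg$ with the
following properties, for all $x',x''\in\reg$.
\begin{enumerate}
\item[(a)] $\diam\reg\le\rho$.
\item[(b)] $|\nu_{x'}(U)-\nu_{x''}(U)|\le\beta$ whenever $U$ or $\real^n\setminus U$
is a union of cells.
\item[(c)] The points that lie in no cell of diameter at most $\rho$ have
$\nu_{x'}$-measure at most $\beta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $g_0<T/(1-\gamma)$, so that $x\in X$. We first prove (b) for $x',x''$ within
distance $1$ of $H$. Take $\lambda$ from Proposition~\ref{prop:gap}(c), and $t_1$
from Proposition~\ref{prop:exit}(d) with $\beta/4$ in place of $\beta$. Consider
the sum of $|P_{x'}(q)-P_{x''}(q)|$ over the states $q=(\reg',t)$ with $t\in J$.
The states with $|\overline V(q)-\lambda|>t_1$ contribute at most
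$g_0/(\gamma t_1)$. The others contribute at most $\beta/2$, by
Proposition~\ref{prop:exit}(d) with $F=\lambda-\overline V(\reg',0)$ on each cell
$\reg'$. Also, the probability of $Y\notin X$ is at most $Cg_0$ from either point,
by Proposition~\ref{prop:gap}(a). The claim follows for small $g_0$.

For (a), put $u_h(x)=\nu_x(\real^n)$. We claim that there is $\beta_0>0$ such that,
for small $h$, the oscillation of $u_h$ exceeds $\beta_0$ on every segment of
length $\rho/2$ starting in $H$. By \eqref{cm},
$u_h(x)=\E_0[\one\{\tau\in J\}\psi_x]$. So the $u_h$ extend to entire functions on
$\mathbb C^n$ that are locally bounded uniformly in $h$. If the claim fails,
Montel's theorem gives an entire limit $u$, along a sequence $h\to0$, that is
constant on a segment of length $\rho/2$. It is then constant on the whole line
through that segment. The constant is positive by Proposition~\ref{prop:exit}(c).

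On the other hand, choose $t_0\in(0,T/4)$ so small that $\int_0^t\exp(As)ds$ is
invertible for $0<t\le t_0$. Take a checking instant $t\in[t_0/2,t_0]$. Then
$u_h(x)\le\pr_x(|e(t)|\le\epsilon)$. The vector $e(t)$ has bounded covariance, and
its mean has norm at least $c|x|$ because $A_c$ is invertible. Thus $u(x)\to0$ as
$|x|\to\infty$ in $\real^n$. This contradiction proves the claim.

If $\diam\reg>\rho$, then $\reg$ contains a segment of length $\rho/2$ starting at
$x$. For small $g_0$ this contradicts the first paragraph, applied with
$U=\real^n$ and tolerance $\beta_0$. This proves (a), and hence (b) in full.

For (c), let $g_1$ be the threshold that gives (a) on the
$(1+2\epsilon)$-neighbourhood of $H$. Proposition~\ref{prop:gap}(a) gives
$\pr_{x'}(g(Y)>g_1)\le g_0/(\gamma g_1)$, and Proposition~\ref{prop:exit}(a) gives
$\pr_{x'}(|Y-x'|>2\epsilon)=o(1)$. Decreasing $g_0$ completes the proof.
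\end{proof}

\subsection{Wide Cells Have Wider Successors}
Fix a coordinate $i$. Write $Z^\pm=Z_i^\pm(0,1;\epsilon/4)$ and
$\theta=2^{-n-2}$.

\begin{proposition}\label{prop:wider}
There are $L>0$ and $g_0\in(0,T/(1-\gamma))$ such that the following holds for
small $h$. Suppose that $x\in D\cap\reg$, $g(x)\le g_0$ and
$\wid_i\reg\ge L\sqrt h$. Then, for either sign, the cells $\reg'$ with
$\wid_i\reg'>\wid_i\reg$ cover at least a fraction $1-\theta$ of the volume of
$x+Z^\pm$.
\end{proposition}
\begin{proof}
We treat $Z^+$; the other case is its mirror image. We use
Proposition~\ref{prop:exit} on the $1$-neighbourhood of $D$. By part (c), there is
$\alpha>0$ such that any subset of $x+Z^+$ of $\nu_x$-measure at most $4\alpha$ has
volume at most $\theta\vol Z^+$. Fix $\Lambda\ge1$ such that the bound in part (a)
is at most $\alpha$ for $a=\Lambda$. Below, we choose $L>2(\Lambda+1)$ large, and
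$\rho\le\epsilon/8$ and $\beta\le\alpha/3$ small, in terms of $\alpha$ and
$\Lambda$. Proposition~\ref{prop:good} with $H=D$ then supplies $g_0$. Call a cell
\emph{small} if its diameter is at most $\rho$.

\emph{Step 1: successors reach to the left.} Choose $x^-,x^+\in\reg$ with
$x_i^+-x_i^-\ge\wid_i\reg-\sqrt h$. Let $U_a$ be the union of the small cells that
contain a point $z$ with $z_i\le x_i^-+\epsilon+a\sqrt h$. Apply
Propositions~\ref{prop:exit}(a) and~\ref{prop:good}(c) at $x^-$, and then
Proposition~\ref{prop:good}(b). This gives
\begin{equation}\label{left}
\nu_{x'}(\real^n\setminus U_a)\le C\exp(-ca^2)+2\beta\qquad\text{for all }x'\in\reg .
\end{equation}

\emph{Step 2: cells that fill an outer slab also fill an inner one.} Put
\[
O=x^++Z_i^+(\Lambda+1,2\Lambda+1;\epsilon/2),\qquad
I=x^++Z_i^+(0,\Lambda;\epsilon/2+\rho).
\]
Let $U$ be the union of the cells in $U_{L/2}$ that meet $O$. By \eqref{left} at
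$x^+$ and Proposition~\ref{prop:exit}(c), we can make $\vol(O\setminus U)/\sqrt h$
as small as we wish by taking $L$ large and $\beta$ small.

Each cell $\reg'\subset U$ contains a point $z$ with
$z_i\le x_i^++\epsilon-(L/2-1)\sqrt h$. Consider its section by a hyperplane
$\{y_i=s\}$ that meets $O$, so that $s-z_i\ge L\sqrt h/2$. Contract this section
towards $z$ until it lies in $\{y_i=s-(\Lambda+1)\sqrt h\}$. The contraction ratio
is at least $1-2(\Lambda+1)/L$. The image lies in $\reg'$ by convexity, and it lies
in $I$ because $\reg'$ is small and meets $O$. Integrating over $s$ and summing
over the disjoint cells gives
\[
\vol(I\cap U)\ge\big(1-2(\Lambda+1)/L\big)^{n-1}\vol(O\cap U).
\]
Now $\vol O=\Lambda\epsilon^{n-1}\sqrt h$ and
$\vol I=(1+2\rho/\epsilon)^{n-1}\vol O$. Hence $\vol(I\setminus U)/\sqrt h$ can also
be made as small as we wish. Using Proposition~\ref{prop:exit}(b), fix
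$L,\rho,\beta$ such that $\nu_{x^+}(I\setminus U)\le\alpha$.

\emph{Step 3: back to $x$.} Let $U'$ be the union of the small cells that meet
$x+Z^+$ and are not in $U$. Every $y\in U'$ satisfies $y_i>x_i^+$, and
$|y_j-x_j^+|\le\epsilon/4+2\rho\le\epsilon/2$ for $j\ne i$. If also
$|y-x^+|>\epsilon$, then either $y\in I\setminus U$ or
$y_i-x_i^+>\epsilon+\Lambda\sqrt h$. So $\nu_{x^+}(U')\le2\alpha$, and
$\nu_x(U')\le2\alpha+\beta$. Together with \eqref{left} for $a=\Lambda$, this shows
that the part of $x+Z^+$ outside $U_\Lambda\setminus U'$ has $\nu_x$-measure at most
$3\alpha+3\beta\le4\alpha$. Its volume is therefore at most $\theta\vol Z^+$.

Every other point of $x+Z^+$ lies in a cell $\reg'\subset U_\Lambda\cap U$. Such a
cell satisfies
\[
\wid_i\reg'>\big(x_i^++\epsilon+(\Lambda+1)\sqrt h\big)
-\big(x_i^-+\epsilon+\Lambda\sqrt h\big)\ge\wid_i\reg .\qedhere
\]
\end{proof}

We take the same $L$ and $g_0$ for all coordinates.

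\begin{corollary}\label{cor:thin}
Let $N$ be the set of points of $D$ that lie in no cell of diameter at most
$L\sqrt h$. For small $h$, $\vol N\le C\int_Dg$.
\end{corollary}
\begin{proof}
Let $N_0=\{x\in D:g(x)>g_0\}$. It contains $D\setminus X$, and
$\vol N_0\le g_0^{-1}\int_Dg$. Let $N_i$ be the set of points of $D$ whose cell has
$\wid_i\ge L\sqrt h$. It suffices to show $\vol N_i\le C\vol N_0$.

Put $Z=Z^+\cup Z^-=-Z$ and
\[
\Omega=\{(x,v):\ x\in N_i,\ v\in Z,\ x+v\in D\}.
\]
If $\sqrt h\le\epsilon$, then $x+v\in D$ whenever $x\in D$, $v\in Z$ and
$x_jv_j\le0$ for all $j$. So $\vol\Omega\ge2^{-n}\vol Z\vol N_i$. Let
$\Omega_\uparrow\subset\Omega$ consist of the pairs for which $x+v$ lies in a cell
with strictly larger $\wid_i$ than the cell of $x$. The volume-preserving map
$(x,v)\mapsto(x+v,-v)$ sends $\Omega_\uparrow$ into
$\Omega\setminus\Omega_\uparrow$. With Proposition~\ref{prop:wider}, this gives
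\[
2^{-n}\vol Z\vol N_i\le\vol\Omega\le2\vol(\Omega\setminus\Omega_\uparrow)
\le2\vol Z\,(\theta\vol N_i+\vol N_0).
\]
Since $\theta=2^{-n-2}$, we obtain $\vol N_i\le2^{n+2}\vol N_0$.
\end{proof}

\subsection{The Sharp Rate}
\begin{proof}[\textbf{Proof of the lower bound in Theorem~\ref{thm:convex}}]
Fix a bounded set of $p_0$-measure at least $1/2$. Iterating
Proposition~\ref{prop:exit}(e) from this set shows that, for some fixed $k$, the
measurement $x_k$ has density at least $c$ on $D$. By
Proposition~\ref{prop:gap}(a),
\begin{equation}\label{toD}
\gap_h(\parti)\ge\gamma^k\E g(x_k)\ge c\int_Dg .
\end{equation}
If $(4n+1)\vol N>\epsilon^n/2$, then Corollary~\ref{cor:thin} gives
$\gap_h(\parti)\ge c$, and we are done. Assume the contrary.

Let $D_0=[-\epsilon/2,\epsilon/2]^n$, and let $Z$ be any of the $2n$ slabs
$Z_i^\pm(2L+2,2L+3;\epsilon/4)$. For small $h$, $D_0+Z\subset D$. By Fubini's
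theorem, the set of $x$ for which $N$ covers more than half of $x+Z$ has volume at
most $2\vol N$. Hence there is a set $D_1\subset D_0\setminus N$, with
$\vol D_1\ge\epsilon^n/2$, on which this happens for none of the $2n$ slabs.

Take $x\in D_1$ and another point $x+w$ of its cell $\reg$. Then $|w|\le L\sqrt h$.
Choose $i$ and the sign so that $\pm w_i=|w|$, and let $Z$ be the corresponding
slab. Let $U$ be the union of the cells of diameter at most $L\sqrt h$ that meet
$x+Z$. Then
\[
U\subset x+Z_i^\pm(L+2,\infty;\epsilon/2),
\]
and $U$ covers at least half of $x+Z$. By Proposition~\ref{prop:exit}(c),
$\nu_x(U)\ge c_1$ for a constant $c_1>0$.

Take $t_1$ from Proposition~\ref{prop:exit}(d) with $\beta=c_1/2$, and $\lambda$
from Proposition~\ref{prop:gap}(c) for the pair $x,x+w$. Let $S$ be the union of the
states $q=(\reg',t)$ with $\reg'\subset U$, $t\in J$ and
$|\overline V(q)-\lambda|>t_1$. Then $\pr_x((Y,\tau)\in S)\ge c_1/2$. For small $h$,
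Propositions~\ref{prop:gap}(c) and~\ref{prop:shift} give
\[
g(x)\ge\gamma t_1\big(\pr_{x+w}((Y,\tau)\in S)-\pr_x((Y,\tau)\in S)\big)
\ge c|w|/\sqrt h .
\]
Taking the supremum over $w$ yields $g(x)\ge c\diam\reg/\sqrt h$. Finally,
$\diam\reg\ge\vol(\reg\cap D_1)^{1/n}$. With at most $m$ cells, Jensen's inequality
gives
\[
\int_Dg\ge\frac c{\sqrt h}\sum_{\reg}\vol(\reg\cap D_1)^{1+1/n}
\ge\frac c{\sqrt h}\,m^{-1/n}(\vol D_1)^{1+1/n}.
\]
Combining this with \eqref{toD} completes the proof.
\end{proof}

\section{Constructing Accurate Partitions}\label{sec:upper}
By Proposition~\ref{prop:gap}(b), it suffices to bound the slack. Let all cells be
finite unions of boxes, and let $\reg$ be a cell with $\diam\reg\le\delta\le1$. Let
$\chi_q(v,t)$ be the indicator that $(\reg+v)\times\{t\}$ meets the state $q$. For
$x,x'\in\reg$, \eqref{cm} gives
\begin{equation}\label{up1}
P_{x'}(q)\le\pr_x((x'+e(\tau),\tau)\in q)+\E_x[M_\delta\,\chi_q(e(\tau),\tau)].
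\end{equation}
If $|x'-x''|\le\delta'$, the definition of $f^*$ gives
\begin{equation}\label{up2}
\begin{aligned}
\pr_x((x'+e(\tau),\tau)\in q)\le{}&\pr_x((x''+e(\tau),\tau)\in q)\\
&+\sum_t\int f^*_{x,\delta'}(v,t)\one\{(x''+v,t)\in q\}\,dv .
\end{aligned}
\end{equation}
We also need the following bound, valid for small $h$ and proved in the Appendix:
\begin{equation}\label{moments}
\sum_{k\ge0}\gamma^k\,\E(1+|x_k|)^{2n+2}\le C .
\end{equation}

\subsection{Convex Cells}
\begin{proof}[\textbf{Proof of the upper bound in Theorem~\ref{thm:convex}}]
Let $\delta\in(0,1]$ and $\delta_z=\delta(1+|z|)^2$ for $z\in\mathbb Z^n$. For each
$z$ with $\delta_z\le1$, cut $z+[0,1)^n$ into $\lceil1/\delta_z\rceil^n$ equal
half-open cubes. This produces at most
$2^n\delta^{-n}\sum_z(1+|z|)^{-2n}\le C\delta^{-n}$ cells, all of side at least
$\delta/2$.

Let $x\in\reg\subset z+[0,1)^n$. Then $\diam\reg\le\delta_z$, and
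$\sum_q\chi_q\le C(1+|x|)^{2n}$. If $\delta_z\le\sqrt h$, apply \eqref{up1}, and
then \eqref{up2} with $x''=x$. Take the supremum over $x'\in\reg$ and sum over $q$.
By \eqref{cmbound} and Proposition~\ref{prop:envelope},
\[
d(x)\le C(1+|x|)^{2n}\delta_z+C(1+|x|)^2\delta_z/\sqrt h
\le C(1+|x|)^{2n+2}\delta/\sqrt h .
\]
The last bound also holds if $\delta_z>\sqrt h$, since $d\le1$. For $h\le1$ this
case includes all $x\notin X$. Thus $\gap_h(\parti)\le C\delta/\sqrt h$ by
\eqref{moments}. For $m$ above a constant, take $\delta$ of order $m^{-1/n}$. The
bound $\gap_h(\parti)\le T/(1-\gamma)$, valid for every partition, covers the
remaining cases.
\end{proof}

\subsection{Non-Convex Cells}
We start from a grid finer than $\sqrt h$ and merge its cubes periodically inside
large blocks. All points of a merged cell then see almost the same pattern at the
scale of the overshoot, and only a few cells contain points near the boundary of a
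block.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:nonconvex}}]
We choose parameters $r,t_0,\delta,\Lambda,N$, in this order and independently of
$h$. Here $r/\epsilon$, $\epsilon/\delta$ and $N$ are positive integers. For $h$ so
small that $N\sqrt h\le\delta$, put
\[
\ell=\delta\big/\big\lceil\delta/(N\sqrt h)\big\rceil\in[N\sqrt h/2,\ N\sqrt h].
\]
Given an offset $a\in[0,\ell)^n$, cut $X=a+[-r,r)^n$ into half-open \emph{blocks}
of side $\delta$, and cut these into cubes of side $\ell/N^2\le\sqrt h/N$. Two cubes
belong to the same cell if they lie in the same block and differ by a translation
in $\ell\mathbb Z^n$. There are $(2r/\delta)^nN^{2n}$ cells, a number independent
of $h$. A translate of a cell meets at most $2^n$ blocks, and at most $2^n$ cells
in each. Hence $\sum_q\chi_q\le4^n+1$.

Call $x$ \emph{regular} if every coordinate of $x-a$ is at distance more than
$\Lambda\sqrt h$ from $\ell\mathbb Z$. Let $x\in\reg$ be regular. Every $x'\in\reg$
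is within $\sqrt h/N$ of a point $x''=x+w\in\reg$ with $w\in\ell\mathbb Z^n$ and
$|w|\le\delta$. The indicator in \eqref{up2} is at most $\chi_q$. So the error terms
of \eqref{up1} and \eqref{up2}, maximized over $x'$ and summed over $q$, total at
most $C\delta+C(1+r)^2/N$. It remains to compare
$\pr_x((x+w+e(\tau),\tau)\in q)$ with $P_x(q)$.

Let $E_0$ be the event that $|e(t)|\le\epsilon-\delta$ for all $t\le T$. For
$1\le i\le n$, let $E_i$ be the event that
\[
\tau\ge t_0,\qquad\epsilon<|e_i(\tau)|\le\epsilon+\Lambda\sqrt h,\qquad
|e_j(t)|\le\epsilon-\delta\ \text{ for all }j\ne i,\ t\le\tau .
\]
Put $w^{(0)}=w$, and obtain $w^{(i)}$ from $w$ by setting its $i$-th coordinate to
zero. On $E_i$, the points $x+w+e(\tau)$ and $x+w^{(i)}+e(\tau)$ lie in the same
cell, or both lie outside $X$. Indeed, they differ by an element of
$\ell\mathbb Z^n$, and only in coordinate $i$. The numbers $x_i$ and $x_i+w_i$ lie
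in one interval of the block grid. By regularity, adding the overshoot moves neither
out of that interval. Adding $\pm\epsilon\in\delta\mathbb Z$ then moves both to a
common interval.

For a path, let $H_i$ be the event that $i$ is the only coordinate whose modulus
exceeds $\epsilon$ at its interevent time, and $H_0$ the event that there is no such
coordinate. On $E_i$, the path $e(t)+\min\{1,t/t_0\}w^{(i)}$ has the same interevent
time as $e$, equals $e(\tau)+w^{(i)}$ at that time, and belongs to $H_i$. Let
$M'_\delta$ be the variable in \eqref{cmbound} for this modification. Then
\[
\pr_x\big((x+w+e(\tau),\tau)\in q,\ E_i\big)
\le\E_x\big[(1+M'_\delta)\one\{(Y,\tau)\in q\}\one_{H_i}\big].
\]
The events $H_i$ are disjoint. Summing over $i$, and bounding the contribution of
the complement of $\bigcup_iE_i$ by means of $\chi_q$, we obtain
\begin{equation}\label{regular}
d(x)\le C\delta+C(1+r)^2/N+\E M'_\delta+(4^n+1)\pr_x(\text{no $E_i$ occurs})
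\end{equation}
for all regular $x\in X$.

To bound the last probability, let $\tau_0$ be the first time, in continuous time,
at which $|e|=\epsilon$. Almost surely, $\tau_0>0$ and $\tau_0\ne T$. Almost surely
on $\{\tau_0<T\}$, exactly one coordinate has modulus $\epsilon$ at $\tau_0$, and
its modulus exceeds $\epsilon$ at times arbitrarily soon afterwards. These facts
hold for a nondegenerate Brownian motion, since planar Brownian motion misses points
and scalar Brownian motion crosses a level immediately after hitting it. They hold
for $e$ by Girsanov's theorem. Hence $\tau\to\min\{\tau_0,T\}$ as $h\to0$. If the
upper bound on $|e_i(\tau)|$ is omitted from $E_i$, path continuity now shows that
the probability that no $E_i$ occurs tends to zero as $(t_0,\delta,h)\to0$. By
\eqref{cm} and the Cauchy--Schwarz inequality, the convergence is uniform over
bounded sets of $x$. By Proposition~\ref{prop:exit}(a), restoring the upper bound
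adds at most $C\exp(-c\Lambda^2)$, with constants that depend on $r$.

If the offset $a$ is uniform on $[0,\ell)^n$, any given point is irregular with
probability at most $4n\Lambda/N$. The law of $(x_k)$ does not depend on $a$. So for
each $h$ there is an offset with
\begin{equation}\label{irregular}
\sum_k\gamma^k\pr(x_k\text{ is irregular})\le\frac{4n\Lambda}{(1-\gamma)N}.
\end{equation}

Now choose $r$ so that $\sum_k\gamma^k\pr(x_k\notin X)$ is small, using
\eqref{moments}. Then choose $t_0$ small, $\delta$ small, $\Lambda$ large and $N$
large, so that \eqref{regular} and \eqref{irregular} are small for all small $h$.
By Proposition~\ref{prop:gap}(b), we obtain $\gap_h(\parti)\le\eta$ for all $h$ below
some $h_1(\eta)>0$. For $h_1(\eta)\le h\le h_0$, the grid of the previous subsection
attains the gap $\eta$ with a number of cells bounded in terms of $\eta$.
\end{proof}

\section{Conclusion and Future Work}
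Under Assumption~\ref{assum}, and for small checking periods, we have determined up
to constants the best accuracy with which the IMCs of \cite{source} can bound the
discounted sum of interevent times. Most convex cells must be smaller than the
overshoot, which multiplies their number by $h^{-n/2}$. Periodically merged cells
avoid this factor. Three questions remain open: a) the exponent of $h$ when the
noise is degenerate and $(A,B_w)$ is only controllable, b) the optimal growth of
$m(\eta)$ in Theorem~\ref{thm:nonconvex}, and c) whether that theorem holds for
curved triggering sets, since its proof uses the flat faces of the cube.

\section*{Appendix}
At checking instants, \eqref{sde} reads
\[
e((k+1)h)=e(kh)+b_k+\xi_{k+1},\qquad
b_k=\int_0^h\exp(As)\,ds\,\big(Ae(kh)+A_cx\big).
\]
The $\xi_k$ are independent centred Gaussians with covariance $\Sigma_h$, and
$\Sigma_h/h\to B_wB_w^\top$. For $kh<\tau$ we have $|b_k|\le Ch(1+|x|)$. With
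$\mu_k=e(kh)+b_k$, a density of $(e(\tau),\tau)$ is
\begin{equation}\label{density}
f_x(v,(k+1)h)=\E_x\big[\one\{kh<\tau\}\normal(v|\mu_k,\Sigma_h)\big]\,
\one\{|v|>\epsilon\text{ or }k+1=\km\}.
\end{equation}
For a given coordinate $i$, let $\nn$ be the $i$-th column of $\Sigma_h$ divided by
$(\Sigma_h)_{ii}$. Then $\nn_i=1$ and $|\nn|\le C$.

Put $r_k=(\epsilon-|e(kh)|)/\sqrt h$. For fixed $a>0$ and all $|x|\le h^{-1/2}$,
\begin{equation}\label{occupation}
\E_x\sum_{k:\,kh<\tau}\exp(-ar_k^2)\le C .
\end{equation}
Indeed, $|b_k|\le C\sqrt h$. So each step moves a prescribed coordinate by more than
$\sqrt h$ in a prescribed direction with conditional probability at least some
constant $p>0$. If $r_k\le j$, with $j$ a positive integer, then $\tau\le(k+j)h$
with conditional probability at least $p^j$. The expected number of $k<\tau/h$ with
$r_k\le j$ is therefore at most $jp^{-j}$. Since
$\sum_{j\ge1}jp^{-j}\exp(-a(j-1)^2)<\infty$, \eqref{occupation} follows. The same
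proof applies to a scalar walk without drift.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:exit}}]
(a) To overshoot by $a\sqrt h$, the step from $e(kh)$ must have norm greater than
$(r_k+a)\sqrt h$. This has conditional probability at most $C\exp(-ca^2-cr_k^2)$.
Sum over $k$ using \eqref{occupation}.

(b), (c) Let $\pr^\circ$ be the law of the walk with all $b_k$ replaced by zero,
stopped by the same rule. For the stopped walks, both likelihood ratios between
$\pr_x$ and $\pr^\circ$ have bounded second moments. Indeed, each of the at most
$T/h$ steps contributes a factor $\exp(b_k^\top\Sigma_h^{-1}b_k)\le\exp(Ch)$. Thus
$\pr_x(E)^2\le C\pr^\circ(E)$ and $\pr^\circ(E)^2\le C\pr_x(E)$ for every event $E$
of the stopped walk. It suffices to show that, under $\pr^\circ$, the density of
$e(\tau)$ on $\{\tau\in J\}$ is at most $C/\sqrt h$ everywhere, and at least
$c/\sqrt h$ on $Z_i^+(0,a;\epsilon/2)$. The other sign follows by symmetry.

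Write $e(kh)=s_k\nn+u_k$, where $s_k=e_i(kh)$. Under $\pr^\circ$, $(u_k)$ is a
Gaussian walk in the hyperplane $\{v_i=0\}$ that is independent of $(s_k)$. Its step
covariance on that hyperplane has eigenvalues between $ch$ and $Ch$.

For the upper bound, let $\kappa$ be the first $k$ with $|s_k|>\epsilon$. If
$|e_i(\tau)|>\epsilon$, then $\tau=\kappa h$. On $\{\kappa h\in J\}$, the density of
$s_\kappa$ is at most $C/\sqrt h$ by the scalar form of \eqref{occupation}, and the
conditional density of $u_\kappa$ given $(s_k)$ is at most $C$. Sum over $i$.

For the lower bound, fix a small $\vartheta>0$, and now let $\kappa$ be the first $k$
with $s_k>\epsilon-\sqrt h$. Wiener measure has full support. So, with probability at
least $c$, we have $\kappa\le\km$ and $|s_l-2\epsilon lh/T|\le\vartheta$ for all
$l<\kappa$. Given $\kappa$ and the earlier positions, step $\kappa$ is a centred
Gaussian conditioned to exceed a nonnegative level. The Gaussian hazard rate is
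increasing, so $s_\kappa\le\epsilon$ with conditional probability at least $c$.
Discard the event, of probability $o(1)$, that this step exceeds $\vartheta$. On the
remaining event, $s_{\kappa+1}$ has conditional density at least $c/\sqrt h$ on
$(\epsilon,\epsilon+a\sqrt h]$.

Suppose that it takes such a value $v_i$, and put $k=\kappa+1$. For small $h$,
$|s_l-2\epsilon lh/T|\le3\vartheta$ for all $l\le k$. If $\vartheta$ is small, it
follows that $kh\in J$, that $|s_l|\le\epsilon$ for $l<k$, and that
$|s_l-(l/k)s_k|\le6\vartheta$. Given the scalar walk, $u_k$ has density at least $c$
at $v-v_i\nn$. The bridge $u_l-(l/k)u_k$ is independent of $u_k$, and stays within
$\epsilon/4$ of zero with probability at least $c$. In that case
\[
|e(lh)-(l/k)v|\le6\vartheta|\nn|+\epsilon/4\le\epsilon/2\qquad\text{for }l\le k .
\]
As $|v_j|\le\epsilon/2$ for $j\ne i$, no other coordinate triggers, and $\tau=kh$.
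This proves the lower bound.

(d) Let $\tau'$ be the first multiple of $h$ at which $|e|>\epsilon$, without the cap
$T$, and let $Y'=x+e(\tau')$. The time $\tau'$ is almost surely finite, and
$(Y',\tau')=(Y,\tau)$ on $\{\tau\in J\}$. Choose $t_0>0$ with
$\pr_x(\sup_{t\le3t_0}|e(t)|>\epsilon)\le\beta/8$, and a checking instant
$s\in[t_0,2t_0]$. There is a constant $t_2\in(0,t_0]$ such that the nondegenerate
Gaussians $e(s)$ and $e(s+t)$ are within $\beta/4$ in total variation for
$0\le t\le t_2$. Apply the Markov property at $s$ and at $s+t$. It shows that the
laws of $(Y',\tau')$ and $(Y',\tau'-t)$ are within $\beta/2$, whenever
$t\in[0,t_2]$ is a multiple of $h$.

Put $N=\lceil2/\beta\rceil$ and $t_1=t_2/(3N)$. For small $h$, some multiple $t$ of
$h$ lies in $(2t_1,3t_1]$. The events $\{|\tau'-jt-F(Y')|\le t_1\}$, $0\le j<N$, are
disjoint, and their probabilities are within $\beta/2$ of the one for $j=0$. That
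probability is therefore at most $1/N+\beta/2\le\beta$.

(e) Let $e^0$ solve \eqref{sde} with $x=0$, and let $|v|\le\epsilon/2$. The path
$e(t)-tv/T$ equals $e^0+\varphi$, where $\varphi$ is deterministic with bounded
Cameron--Martin norm $\|\varphi\|$. For every symmetric Borel set $S$ of paths, the
Cameron--Martin formula and Jensen's inequality give
$\pr(e^0+\varphi\in S)\ge\exp(-\|\varphi\|^2/2)\pr(e^0\in S)$. Let $S$ consist of the
paths of norm at most $\epsilon/2$ on $[0,T]$ and at most $r$ at time $T$. The process
$e^0$ is the sum of a bounded linear function of $e^0(T)$ and an independent centred
Gaussian bridge. The bridge stays within $\epsilon/4$ of zero with positive
probability. So $\pr(e^0\in S)\ge cr^n$ for small $r$, and hence
$\pr_x(\tau=T,\ |e(T)-v|\le r)\ge cr^n$. Let $r\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:shift}}]
Take the sign $+$. Let $\pi$ be the law of $(e(\tau),\tau)$ under $\pr_x$, and let
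$S_0=S-x$, where translations act on the spatial component. By \eqref{cmbound},
\begin{equation}\label{sh1}
\pr_{x+w}((Y,\tau)\in S)\ge\pi(S_0-w)-C|w| .
\end{equation}
Write $w=w_i\nn+u$. Then $u_i=0$ and $|u|\le C|w|$.

Suppose that $v_i>\epsilon+(L+2)\sqrt h$. Both $v$ and $v-w_i\nn$ then lie outside the
triggering cube. In \eqref{density} we have $(\mu_k)_i\le\epsilon+\sqrt h$, so
\[
\frac{\normal(v-w_i\nn|\mu_k,\Sigma_h)}{\normal(v|\mu_k,\Sigma_h)}
=\exp\Big(\frac{w_i(v_i-(\mu_k)_i-w_i/2)}{(\Sigma_h)_{ii}}\Big)
\ge1+c\frac{|w|}{\sqrt h}.
\]
Integrating over $S_0-u$ gives
\begin{equation}\label{sh2}
\pi(S_0-w)\ge(1+c|w|/\sqrt h)\,\pi(S_0-u).
\end{equation}

Let $E$ be the event that, for some $j\ne i$ and some $k<\tau/h$, both
$|e_j(kh)|>\epsilon-|u|$ and $|e_j(\tau)|\le\epsilon/2$. If $(e(\tau),\tau)\in S_0$
and $E$ fails, the path $e(t)-\min\{1,4t/T\}u$ has the same interevent time as $e$,
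and equals $e(\tau)-u$ at that time. By \eqref{cmbound},
\begin{equation}\label{sh3}
\pi(S_0-u)\ge\pi(S_0)-C|u|-\pr_x(E).
\end{equation}
Given $e(kh)$ with $kh<\tau$, the probability of
$\epsilon-|u|<|e_j((k+1)h)|\le\epsilon$ is at most $C(|u|/\sqrt h)\exp(-cr_k^2)$. By
\eqref{occupation}, the expected number of visits to this layer before $\tau$ is at
most $C|u|/\sqrt h$.

After such a visit, the conditional probability of $|e_j(\tau)|\le\epsilon/2$ is
$o(1)$, uniformly. To see this, fix an integer $N$. Either the coordinate reaches
$[-\epsilon/2,\epsilon/2]$ within $N$ steps, or it stays in $[-\epsilon,\epsilon]$
for $N$ steps. The first probability tends to zero with $h$. The upper limit of the
second is at most the probability that a standard Gaussian walk stays below a fixed
level for $N$ steps, which tends to zero as $N\to\infty$. Thus
$\pr_x(E)=o(1)|w|/\sqrt h$. Combine \eqref{sh1}--\eqref{sh3}, using
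$|w|/\sqrt h\le L$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:envelope}}]
Use \eqref{density}, and write $\phi=\normal(\cdot|\mu_k,\Sigma_h)$. For
$\delta\le\sqrt h$,
\[
\phi^*(v):=\sup_{|w|\le\delta}|\phi(v+w)-\phi(v)|
\le C\frac{\delta}{\sqrt h}\,h^{-n/2}\exp(-c|v-\mu_k|^2/h).
\]
The term $k+1=\km$ thus contributes at most $C\delta/\sqrt h$. For the other terms,
$f^*_{x,\delta}(v,(k+1)h)$ is at most the expectation, on $\{kh<\tau\}$, of
\[
\one\{|v|>\epsilon-\delta\}\phi^*(v)+\one\{\epsilon-\delta<|v|\le\epsilon\}\phi(v).
\]
The integral of this expression is always at most $C\delta/\sqrt h$. If
$|x|>h^{-1/2}$, this suffices, because there are at most $T/h\le T|x|^2$ terms. If
$|x|\le h^{-1/2}$, then $|b_k|\le C\sqrt h$, and the integral is at most
$C(\delta/\sqrt h)\exp(-cr_k^2)$. Now use \eqref{occupation}.
\end{proof}

\begin{proof}[\textbf{Proof of \eqref{moments}}]
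Let $p=2n+2$. The last step before an event starts inside the cube, so
\[
|Y|\le|x|+\epsilon+Ch(1+|x|)+\max_{k\le\km}|\xi_k| .
\]
Also $\E\max_{k\le\km}|\xi_k|^p\le C\km h^{p/2}\le C$. Minkowski's inequality gives
$\|x_{k+1}\|_{L^p}\le(1+Ch)\|x_k\|_{L^p}+C$, and therefore
$\|x_k\|_{L^p}\le C(k+1)(1+Ch)^k$. The claim follows once
$\gamma(1+Ch)^p\le(1+\gamma)/2$.
\end{proof}

\end{document}
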